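# The Exact Accuracy Gap in Strategic Classification with Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier aggregates features over a graph, one user's manipulation helps others to be accepted. Eilat et al. (2023) showed that this can lower the best attainable accuracy by 1/3. We determine the worst case. The largest possible gap is exactly 1/2, and it is attained on unweighted cycles. We also characterize the worst-case gap of each individual dataset. Suppose that users can move a distance $d$ and that embeddings put weight $\alpha$ on neighbors. For thresholds and for monotone linear classifiers, worst-case strategic accuracy equals adversarially robust accuracy at radius $\alpha d/2$, except at finitely many $\alpha$. For general linear classifiers, it lies between the robust accuracies at radius $\alpha d/2$ and at any radius below $\alpha d/3$, and both constants are sharp. Finally, it is NP-hard to distinguish a gap near 0 from a gap near 1/2, even with one feature.

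## 1 Introduction

People who are scored by a model have reason to adapt to it. *Strategic classification* (Brückner & Scheffer, 2011; Hardt et al., 2016) asks how well a system can predict when they do. For linear classifiers, 2-norm costs and independent users, the answer is reassuring. Every user can travel the same distance, so shifting the boundary by that distance restores the original accuracy.

Graphs change this. Consider a lender who scores applicants partly by the features of their contacts. Two applicants with the same score may now have very different prospects, because the contacts of only one of them are about to move. Eilat et al. (2023) modeled this for linear graph neural networks (GNNs). Their analysis culminates in their Proposition 5: the best strategic accuracy can fall 30% below the best non-strategic accuracy. The proof is a three-node example with gap 1/3.

This leaves open how large the gap can be, which data are vulnerable, and whether a learner can recognize a vulnerable instance. We address all three questions.

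- The largest gap is exactly 1/2 (Proposition 2). Any positive reliance on the graph permits gaps arbitrarily close to this (Corollary 1).
- The worst-case gap of a given dataset is the value of a geometric problem that involves no graphs or dynamics (Theorem 1). This value is governed by adversarial robustness, with sharp constants (Theorem 2).
- Telling the two extremes apart is NP-hard (Theorem 3).

The main difficulty is that the graph is fixed *before* the classifier is chosen, so one graph must defeat all classifiers at once. Our central tool therefore characterizes the families of classifiers that can all accept the same user (Proposition 1).

### 1.1 Related work

**Strategic classification.** The model, its projection formula and the fact that users move at most once are due to Eilat et al. (2023). We know of no later improvement of their gap. Hossain et al. (2025) also study interacting users, but in their model the interaction enters through costs rather than predictions. For independent users, the boundary shift is well known (see Rosenfeld & Rosenfeld, 2024), and Trachtenberg & Rosenfeld (2025) exhibit gaps caused by non-linearity. Our gaps arise with linear classifiers and a single known cost.

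**Adversarial robustness.** Sundaram et al. (2021) unify strategic and adversarial learning by letting users prefer different labels. Here all users prefer the positive label, and the adversarial effect comes from the graph alone.

**Cascades.** The dynamics resemble threshold contagion (Granovetter, 1978; Morris, 2000), from which we borrow the device of examining the earliest activated node. Cao et al. (2014) prove that choosing a price sequence for myopic buyers in a network is NP-hard. Our reduction concerns a single threshold, and adapts the bit-extraction technique of Bartlett et al. (1998).

## 2 Learning setup

An *instance* $I$ consists of users with features $x_i\in\mathbb R^\ell$ and labels $y_i\in\{\pm1\}$, together with a directed graph with weights $w_{ji}\ge0$.

**Graph-based learning.** User $i$ has embedding $\phi_i=\sum_jw_{ji}x_j$. As in the synthetic setting of Eilat et al., a global parameter $\alpha\in(0,1)$ measures reliance on the graph:
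$$w_{ii}=1-\alpha,\qquad \sum_{j\ne i}w_{ji}=\alpha .$$
A classifier $h=(\theta,b)$ predicts $+1$ when $\theta^\top\phi+b\ge0$. The model class is $H=\Theta\times\mathbb R$, where $\Theta$ is a nonempty closed set of unit vectors. The full sphere gives all linear classifiers, and its nonnegative part gives the monotone ones.

**Strategic inputs.** Users can move a Euclidean distance of at most $d>0$, and they respond in simultaneous rounds. A rejected user makes the shortest move that puts her embedding on the boundary given the others' current features, provided its length is at most $d$ (Eilat et al., Eqs. (6)–(7)). We say that $h$ *accepts* a user if her final prediction is positive. The symbols $x_i$ and $\phi_i$ always denote values before any movement.

**Accuracy.** Let $\mathrm{Acc}(I)$ and $\mathrm{SAcc}(I)$ be the best accuracies over $H$ without and with movement. The *gap* is $\mathrm{Acc}(I)-\mathrm{SAcc}(I)$.

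A *dataset* $Z$ is a finite multiset of labeled points in $\mathbb R^\ell$, and $NZ$ denotes $N$ copies of it. An instance *$\varepsilon$-realizes* $Z$ if its pairs $(\phi_i,y_i)$, ignoring at most an $\varepsilon$-fraction of users, form $NZ$ for some $N$. Define
$$\mathrm{Worst}(Z)=\lim_{\varepsilon\downarrow0}\ \inf\{\mathrm{SAcc}(I): I\ \varepsilon\text{-realizes } Z\}.$$
The *robust accuracy* $R_\rho(Z)$ is the largest fraction of points $(p,y)\in Z$ for which a single $h\in H$ predicts $y$ throughout the closed ball of radius $\rho$ around $p$. Any $\varepsilon$-realization has $\mathrm{Acc}$ within $\varepsilon$ of $R_0(Z)$. The worst-case gap of $Z$ is therefore $R_0(Z)-\mathrm{Worst}(Z)$.

## 3 Strategic user behavior: model and analysis

### 3.1 Strategic responses

A user can displace her own embedding by $r=(1-\alpha)d$. Her neighbors can add at most $s=\alpha d$. The help that she needs when embedded at $p$ is
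$$u_h(p)=-(\theta^\top p+b)-r .$$
All moves are in direction $\theta$. Let $m_i^{(t)}$ be the distance moved by user $i$ at time $t$, that is, after $t$ rounds. Define her *boost*, *displacement* and *surplus* by
$$g_i^{(t)}=\sum_{j\ne i}w_{ji}m_j^{(t)},\qquad e_i^{(t)}=(1-\alpha)m_i^{(t)}+g_i^{(t)},\qquad \sigma_i^{(t)}=g_i^{(t)}-u_h(\phi_i).$$
These are nondecreasing in $t$. Unless stated otherwise, we omit $t$ for final values.

Call $i$ *ready* at time $t$ if $\sigma_i^{(t)}\ge0$. If $t$ is the first such time, then in round $t+1$ she moves
$$m_i=\max\Big\{0,\ d-\frac{\sigma_i^{(t)}}{1-\alpha}\Big\},\tag{1}$$
and she never moves again. She is accepted exactly when she is eventually ready, and in that case $e_i\ge u_h(\phi_i)+r$. Since $0\le g_i\le s$,
$$u_h(\phi_i)\le0\ \Longrightarrow\ i\text{ is accepted}\ \Longrightarrow\ u_h(\phi_i)\le s.\tag{2}$$
Shifting $b$ expresses robust accuracy in the same terms:
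$$R_\rho(Z)=\max_{h\in H}\frac{\#\{(p,+1)\in Z:u_h(p)\le0\}+\#\{(p,-1)\in Z:u_h(p)>2\rho\}}{|Z|}.\tag{3}$$

### 3.2 Analysis

**Reachability.** Call $S\subseteq H$ *reachable at $p$* if some instance has a user with embedding $p$ who is accepted by every $h\in S$. For $a\ge0$, call a closed set $S\subseteq H$ *$a$-admissible at $p$* if:

- **(A1)** $u_h(p)\le a$ for all $h\in S$;
- **(A2)** for each finite nonempty $T\subseteq S$, there is a point $q$ with $\max_{h\in T}u_h(q)\le a$ and $\sum_{h\in T}u_h(q)\le(|T|-1)a$.

The first condition limits how much help a user can receive. The second reflects that a cascade must start somewhere. Up to boundary cases, these are the only obstructions.

**Proposition 1.** *(i) In any instance, the closure of the set of classifiers accepting user $i$ is $s$-admissible at $\phi_i$. (ii) If $S$ is $a$-admissible at $p$ for some $a<s$, then $S$ is reachable at $p$.*

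*Proof of (i).* Condition (A1) follows from Eq. (2). Let $T$ be a finite nonempty set of classifiers accepting $i$. Let $t$ be the earliest time at which some user $k$ is ready under every $h\in T$.

A user who has moved by time $t$ was ready at time $t-1$. By the choice of $t$, each user has therefore moved by time $t$ under at most $|T|-1$ of these classifiers. Summing the boosts of $k$ over $T$ gives
$$\sum_{h\in T}u_h(\phi_k)\le\sum_{j\ne k}w_{jk}(|T|-1)d=(|T|-1)s.$$
Together with Eq. (2), this shows that $q=\phi_k$ satisfies (A2).

For a finite subset of the closure, approximate its elements by accepting classifiers. There are finitely many users, so the same $k$ works along a subsequence, and the inequalities pass to the limit. ∎

The proof of (ii) is constructive and appears in Appendix A.1.

**The largest gap.** For any weights, taking $|b|$ large makes all final predictions equal. Hence $\mathrm{SAcc}\ge1/2$, and no gap exceeds 1/2. This bound is attained under plain neighborhood averaging.

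**Proposition 2.** *For every even $n\ge4$, the undirected $n$-cycle with all weights $1/3$ admits scalar features and labels with $\mathrm{Acc}=1$ and $\mathrm{SAcc}=1/2$. This holds for both $\Theta=\{1\}$ and $\Theta=\{\pm1\}$.*

The proof is in Appendix A.2.

**The gap of a dataset.** An *$a$-attack* on $NZ$ assigns to each negative point $p_j$ a family $S_j$ that is $a$-admissible at $p_j$. The *score* of $h$ is the fraction of points that are either positive with $u_h\le0$, or negative with $h\notin S_j$. Define
$$\Gamma_a(Z)=\inf_{N}\ \inf_{a\text{-attacks on }NZ}\ \max_{h\in H}\ \mathrm{score}(h).$$
This is nonincreasing in $a$. Since $b$ ranges over $\mathbb R$, it does not depend on the offset $r$.

**Theorem 1.** *For every $Z$ and every $0\le a<\alpha d$,*
$$\Gamma_{\alpha d}(Z)\le\mathrm{Worst}(Z)\le\Gamma_a(Z).$$
*In particular, $\mathrm{Worst}(Z)=\Gamma_{\alpha d}(Z)$ for all but countably many $\alpha$.*

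*Proof.* Let $I$ be an $\varepsilon$-realization. Assign to each retained negative user the closure of her set of accepting classifiers. By Proposition 1(i), this is an $s$-attack. By Eq. (2), each classifier's accuracy on the retained users is at least its score. Thus $\mathrm{SAcc}(I)\ge(1-\varepsilon)\Gamma_s(Z)$.

Conversely, fix an $a$-attack. For each negative point $p_j$, Proposition 1(ii) gives an auxiliary instance with a user at $p_j$ accepted by all of $S_j$. Add $2L$ negative users with her features and her incoming weights from other users, and with no outgoing edges. They have her embedding and her boost, so all of $S_j$ accepts them.

For each positive point $p$, add $L$ isolated pairs of positive users with features $p$, who place weight $\alpha$ on each other. These users are accepted exactly when $u_h(p)\le0$.

On the added users, each classifier's accuracy is at most its score. The fraction of auxiliary users vanishes as $L\to\infty$, which proves the upper bound. The last claim holds because a monotone function has countably many discontinuities. ∎

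**Strategic versus adversarial behavior.** We next evaluate $\Gamma$ in terms of robust accuracy.

**Theorem 2.** *Let $Z$ be any dataset.*

1. *For every $0\le\rho<\alpha d/3$, we have $R_{\alpha d/2}(Z)\le\mathrm{Worst}(Z)\le R_\rho(Z)$.*
2. *If $\ell=1$ or $\Theta$ lies in an open hemisphere, the same holds for every $0\le\rho<\alpha d/2$. Hence, for all but finitely many $\alpha$, the worst-case gap is exactly*
$$R_0(Z)-R_{\alpha d/2}(Z).$$
3. *If $\ell\ge2$ and $\Theta$ is the full sphere, then for every $\rho>\alpha d/3$ some dataset $Z'$ has $\mathrm{Worst}(Z')\ge R_\rho(Z')+1/66$.*

The proof is in Appendices A.3 and A.4. Parts 2 and 3 show that neither constant in part 1 can be improved. For separable data, the theorem gives a sharp transition.

**Corollary 1.** *Let $\ell=1$, $1\in\Theta$ and $\alpha\in(0,1)$. Consider instances in which every positive embedding exceeds every negative embedding by at least $\gamma>0$. If $\gamma>\alpha d$, all of them have gap $0$. If $\gamma<\alpha d$, the supremum of their gaps is $1/2$.*

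*Proof.* The first claim follows from Eq. (2). For the second, we use the construction rules of Appendix A.1. Choose $\gamma<\gamma'<s$. Take a pair of positive twins at $0$, and attach a chain of negative users, each following the previous embedding. Give the first feature $-\gamma'$ and keep this feature along the chain. The $k$-th embedding is $-(1-\alpha^k)\gamma'$, which is below $-\gamma$ for all but a bounded number of users.

If $\theta=1$ and the twins are accepted, then $u_h(-\gamma')\le\gamma'<s$, and Lemma 1 shows that the whole chain is accepted. If $\theta=-1$, the same conclusion follows from Eq. (2).

To obtain the margin, choose a late chain user with embedding $-\gamma''$, where $\gamma''>\gamma$. Such a chain alone has intermediate embeddings, so in the second claim the margin requirement is understood as in the definition of $\mathrm{Worst}$: it may fail for a vanishing fraction of users. Adding positive twins at $0$ to balance the classes, and lengthening the chain, gives $\mathrm{Acc}=1$ and $\mathrm{SAcc}=1/2$ with this margin. ∎

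The last construction attains gap exactly 1/2 for *every* $\alpha\in(0,1)$, whereas the gap at $\alpha=0$ is always zero.

## 4 Learning and optimization

Eq. (2) gives a simple guarantee. Fit a robust classifier of radius $\alpha d/2$ to the embeddings, and shift its bias as in Eq. (3). This attains accuracy at least $R_{\alpha d/2}$ on every graph, without simulating any responses.

A particular graph may allow more, and with one feature it is natural to look for the optimum by line search. In the worst case, this is intractable.

**Theorem 3.** *Fix rational $\alpha\in(0,1)$ and $d>0$, and $\varepsilon\in(0,1/4)$. Let $\ell=1$ and $1\in\Theta$. Given a rational instance with $\mathrm{Acc}=1$, it is NP-hard to distinguish $\mathrm{SAcc}\ge1-\varepsilon$ from $\mathrm{SAcc}\le1/2+\varepsilon$.*

The proof is in Appendix B. By Eq. (1), a ready user who receives more help moves less. This provides negation, which lets a cascade read the binary digits of the threshold and evaluate a formula on them.

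## 5 Discussion

Strategic users have no wish to cause errors. Nevertheless, on a worst-case graph they are as harmful as an adversary whose radius is proportional to $\alpha d$.

Two limitations suggest further work. Apart from Proposition 2, our constructions use directed weighted graphs, and the gap of a given dataset may be smaller on undirected unweighted ones. Also, Theorem 3 uses exponentially small weights, so it does not rule out efficient learning at low precision.

## Ethics and societal implications

In our constructions, users with identical embeddings can receive different decisions because of how their contacts respond. An audit that examines only the original scores would miss this.

## References

- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- M. Brückner, T. Scheffer. Stackelberg games for adversarial prediction problems. *KDD*, 2011.
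- Z. Cao, X. Chen, X. Hu, C. Wang. Pricing in social networks with negative externalities. arXiv:1410.7263, 2014.
- I. Eilat, B. Finkelshtein, C. Baskin, N. Rosenfeld. Strategic classification with graph neural networks. *ICLR*, 2023.
- M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology*, 1978.
- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. *ITCS*, 2016.
- S. Hossain, E. Micha, Y. Chen, A. Procaccia. Strategic classification with externalities. *ICLR*, 2025.
- S. Morris. Contagion. *Review of Economic Studies*, 2000.
- E. Rosenfeld, N. Rosenfeld. One-shot strategic classification under unknown costs. *ICML*, 2024.
- R. Sundaram, A. Vullikanti, H. Xu, F. Yao. PAC-learning for strategic classification. *ICML*, 2021.
- B. Trachtenberg, N. Rosenfeld. Strategic classification with non-linear classifiers. *NeurIPS*, 2025.

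## A Analysis

### A.1 Reachability

We use two construction rules.

*Twins at $p$* are two users with features $p$ who place weight $\alpha$ on each other. They are accepted if $u_h(p)\le0$, and are never ready otherwise. In particular, the empty family is reachable everywhere.

A new user *follows* a convex combination of existing features and embeddings if her incoming weights are $\alpha$ times the coefficients obtained by expanding that combination in features. Her boost is $\alpha$ times the same combination, with $x_j$ replaced by $m_j$ and $\phi_j$ by $e_j$. Adding her does not affect existing users.

**Lemma 1 (relay).** *Suppose that $i$ follows $\bar x=\sum_j\lambda_j\phi_j$, that $h$ accepts all these users $j$, and that $u_h(x_i)\le s$. Then $h$ accepts $i$.*

*Proof.* We have $g_i=\alpha\sum_j\lambda_je_j\ge\alpha(u_h(\bar x)+r)$. Since $(1-\alpha)s=\alpha r$,
$$u_h(\phi_i)=(1-\alpha)u_h(x_i)+\alpha u_h(\bar x)\le\alpha r+\alpha u_h(\bar x)\le g_i.\qquad∎$$

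**Lemma 2 (transport).** *If $S$ is reachable at $q$ and $\sup_{h\in S}u_h(p)<s$, then $S$ is reachable at $p$.*

*Proof.* Attach a chain of $K$ users to the witness at $q$. Each follows her predecessor's embedding and has features $x=(p-\alpha^Kq)/(1-\alpha^K)$. The last embedding is $\alpha^Kq+(1-\alpha^K)x=p$. Every $u_h$ is 1-Lipschitz and $x\to p$, so for large $K$ we have $u_h(x)\le s$ throughout $S$. Apply Lemma 1 along the chain. ∎

The next lemma combines cascades. It needs users who move almost the full distance $d$, which we obtain by letting their boost arrive slowly.

**Lemma 3 (merge).** *Let $S_1,\dots,S_k$ be reachable at $p$, let $\lambda$ be a probability vector, and put $\Lambda(h)=\sum_{j:h\in S_j}\lambda_j$. For every $\varepsilon>0$, the family $\{h:u_h(p)\le s\Lambda(h)-\varepsilon\}$ is reachable at $p$.*

*Proof.* We may assume $\varepsilon\le s$. Set $\eta=\varepsilon/(2s)$ and $u_0=\eta(1-\alpha)\varepsilon$. Choose positive integers $J$ and $N$ with
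$$\alpha^Jd<u_0,\qquad \frac{\alpha}{N}\Big(J+\frac{\alpha}{1-\alpha}\Big)\le\eta(1-\alpha).\tag{4}$$
Take disjoint instances with witnesses $i_1,\dots,i_k$, and add the following users, all with features $p$:

- for each $j$, a chain of $N$ users attached to $i_j$, each following her predecessor's embedding;
- for each $j$, a *reader* $c_j$ following the average of these $N$ embeddings;
- a final user $f$ following $\sum_j\lambda_j\big((1-\eta)x_{c_j}+\eta\phi_{i_j}\big)$.

All new embeddings equal $p$. Fix $h$ in the stated family and write $u=u_h(p)$. We show that $h$ accepts $f$.

By Eq. (2), we may assume $u>0$, which gives $\Lambda(h)>\varepsilon/s$. Whenever $h\in S_j$, we have $e_{i_j}\ge r$. Hence $g_f\ge\alpha\eta r\varepsilon/s=u_0$, and we may further assume $u>u_0$.

Fix $j$ with $h\in S_j$. Number its chain $1,\dots,N$, and give the witness index $0$. At every time,
$$g_l=\alpha e_{l-1},\qquad e_l=(1-\alpha)m_l+\alpha e_{l-1}.\tag{5}$$
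We claim that the ready chain users always form a prefix, which grows by fewer than $J$ per round. None is ready at time $0$. Suppose that exactly $1,\dots,F$ are ready at time $t-1$. Later users have not moved by time $t$, so $g_l^{(t)}=\alpha^{l-F}e_F^{(t)}$ for $l>F$. This is nonincreasing in $l$, and is below $u$ when $l-F\ge J$. The claim follows, so fewer than $J$ chain users move in any round.

Summing Eq. (5) gives, at every time,
$$\sum_{l=1}^Ne_l=\sum_{l=1}^Nm_l+\frac{\alpha}{1-\alpha}(e_0-e_N).$$
This sum therefore grows by at most $(J+\alpha/(1-\alpha))d$ per round. By Eq. (4), the reader's boost grows by at most $\eta(1-\alpha)d$ per round.

The reader is not ready at time $0$. Since $u<s$, Lemma 1 shows that the chain and the reader are eventually accepted. Her surplus when first ready is thus at most $\eta(1-\alpha)d$, and Eq. (1) gives $m_{c_j}\ge(1-\eta)d$. Consequently,
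$$g_f\ge(1-\eta)^2s\Lambda(h)\ge s\Lambda(h)-\varepsilon\ge u.\qquad∎$$

**Proof of Proposition 1(ii).** By Eq. (2), we may discard the classifiers with $u_h(p)<0$. The remaining set $S$ is compact. Put $\tau=s-a$ and $v_h(q)=s-u_h(q)$.

*Step 1: reduction to finitely many cells.* Every tuple $(h_1,\dots,h_k)\in S^k$ has a point $q$ with
$$v_{h_l}(q)>0\ \text{ for all }l,\qquad \sum_lv_{h_l}(q)>s.\tag{6}$$
If all entries coincide, take $q$ far in their common direction. Otherwise, apply (A2) to the set $T$ of distinct entries. This gives $v_h(q)\ge\tau$ on $T$ and $\sum_{h\in T}v_h(q)\ge s+(|T|-1)\tau$. Repetitions only increase the sum.

For fixed $q$, Eq. (6) defines an open subset of $S^k$. Choose $k_0>s/\tau$, and apply the Lebesgue number lemma to these covers for each $k\le k_0$. We obtain a cover of $S$ by finitely many nonempty compact *cells*, so small that any product of at most $k_0$ cells satisfies Eq. (6) with a single $q$.

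Write $v_C(q)=\min_{h\in C}v_h(q)$. Every nonempty collection $\mathcal C$ of cells then has a point $q$ with
$$v_C(q)>0\ \text{ for all }C\in\mathcal C,\qquad V:=\sum_{C\in\mathcal C}v_C(q)>s.\tag{7}$$
For more than $k_0$ cells, take $q=p$ and use (A1).

*Step 2: induction.* We show by induction on $|\mathcal C|$ that $\bigcup\mathcal C$ is reachable at every $p'$ satisfying $v_C(p')>0$ for all $C\in\mathcal C$. The empty case is trivial.

Take $q$ from Eq. (7). For each $C\in\mathcal C$, the union $S_C$ of the other cells of $\mathcal C$ is reachable at $q$ by induction. Give it weight $\lambda_C=v_C(q)/V$. A classifier $h\in C$ lies in $S_{C'}$ for all $C'\ne C$, so
$$s\Lambda(h)\ge s-\frac sVv_C(q)\ge u_h(q)+\Big(1-\frac sV\Big)v_C(q).$$
The last term has a positive minimum over the cells. By Lemma 3, $\bigcup\mathcal C$ is reachable at $q$, and by Lemma 2 it is reachable at $p'$. Taking all cells and $p'=p$ completes the proof. ∎

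### A.2 The largest gap

We prove Proposition 2, where $\alpha=2/3$. Give $n/2$ consecutive users label $+1$ and embedding $0$. Give the others label $-1$ and embedding $-d/6$. Then $\mathrm{Acc}=1$.

Suitable features exist. The weight matrix is symmetric and circulant, with eigenvalues $(1+2\cos(2\pi k/n))/3$, so it is invertible unless $3\mid n$. If $3\mid n$, its kernel consists of the 3-periodic vectors with zero sum. Since $3\mid n/2$, the prescribed vector is orthogonal to the kernel, and so lies in the range.

It suffices to show that each classifier accepts either nobody or all negative users. If $\theta=-1$, the negative users have the smallest $u_h$. Either they are all ready at time $0$, or nobody ever is.

Let $\theta=1$ and $z=-u_h(0)$. If $z<0$, nobody is ever ready. If $z\ge d/6$, everybody is. Otherwise, the positive users move $d-3z$ in round 1, and a negative user has surplus $g_i+z-d/6$. By Eq. (1):

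- one neighbor moving $d-3z$ gives her surplus $d/6$, so she moves $d/2$;
- one neighbor moving $d/2$ gives her surplus $z$, so she moves $d-3z$.

A cascade thus advances one step per round from each end of the negative arc. If the two fronts reach a middle user together, she receives a larger boost and is also accepted. ∎

### A.3 Robust accuracy

We prove parts 1 and 2 of Theorem 2. Condition (A1) and Eq. (3) give $\Gamma_s\ge R_{s/2}$, so the lower bound follows from Theorem 1.

For the upper bound, put $c=2\rho+2\tau$. Let $a=3c/2$ in part 1 and $a=c$ in part 2, with $\tau>0$ small enough that $a<s$. We construct an $a$-attack on $NZ$. Write $n=N|Z|$ and $K=nR_\rho(Z)$. Constant predictions show that $K$ is at least the size of either class, so $2K\ge n$.

Give each negative point $p_j$ a *tag* $\tilde p_j$ within distance $\tau$, so that the tags are distinct and no hyperplane contains more than $\ell$ of them. Let $P(h)$ count the positive points with $u_h\le0$, and define
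$$k_j(h)=\#\{l:u_h(\tilde p_l)\ge u_h(\tilde p_j)\},\qquad S_j=\{h:P(h)+k_j(h)\ge K+\ell\}.$$
Both counts are sums of indicators of closed sets, so $S_j$ is closed.

**Score.** For any $k\ge0$, at most $k$ indices have $k_j(h)\le k$, since the one with the smallest $u_h(\tilde p_j)$ counts them all. Also $P(h)\le K$. Every score is therefore at most $(K+\ell)/n$.

**Condition (A1).** Suppose that $h\in S_j$ and $u_h(p_j)>c$. Every index $l$ counted by $k_j(h)$ then has $u_h(p_l)>2\rho$. The numerator of Eq. (3) for $NZ$ is thus at least $K+\ell$, a contradiction. Hence $u_h(p_j)\le c\le a$ on $S_j$.

**Opposite directions.** If $h,h'\in S_j$ have opposite directions, then $u_h+u_{h'}$ is constant. We claim that this constant is at most zero. Otherwise, no positive point is counted by both $P(h)$ and $P(h')$. The tags counted by both $k_j(h)$ and $k_j(h')$ lie on one hyperplane. Thus
$$2(K+\ell)\le P(h)+P(h')+k_j(h)+k_j(h')\le n+\ell\le2K+\ell,$$
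which is impossible.

**Condition (A2).** Let $T\subseteq S_j$ be finite and nonempty.

- If its directions lie in an open hemisphere, take $q$ far toward the pole. Then $u_h(q)<0$ throughout $T$.
- If it contains opposite directions, take $q=p_j$. The sum is at most $(|T|-2)c$.

These cases cover part 2, and they cover every $T$ with $|T|\le2$. In part 1 with $|T|\ge3$, take $q=p_j$ and use $|T|c\le(|T|-1)\cdot3c/2$.

Letting $N\to\infty$ gives $\mathrm{Worst}(Z)\le\Gamma_a(Z)\le R_\rho(Z)$. The equality in part 2 follows because $R_\rho(Z)$ is monotone in $\rho$ and takes finitely many values. ∎

### A.4 Sharpness of the constant 1/3

We prove part 3 of Theorem 2. Choose $\gamma\in(2s/3,2\rho)$. In a plane through the origin, take unit vectors $\theta_1,\theta_2,\theta_3$ at mutual angles of $120^\circ$, and let $\theta_k^\perp$ be their rotations by $90^\circ$.

For large $M$, the six points $\gamma\theta_k\pm M\theta_k^\perp$ form a nearly regular hexagon inscribed in a circle. The rays in directions $\theta_k$ bisect three alternating sides, which we call *marked*. Let $Z'$ have two positive points at each vertex, three negative points at each marked midpoint, and one negative point at the origin. Then $|Z'|=22$.

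**Robust accuracy.** For any $h$, the vertices with $u_h\le0$ are consecutive. If they include both ends of a marked side, its midpoint is not counted in Eq. (3). If there are at least four, they include some pair $\gamma\theta_k\pm M\theta_k^\perp$. Then $u_h(0)\le\gamma<2\rho$, so the origin is not counted. This gives the following bounds.

| Vertices with $u_h\le0$ | $\le2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|
| Points counted, at most | $4+9+1$ | $6+6+1$ | $8+6$ | $10+3$ | $12$ |

Hence $R_\rho(Z')\le14/22$.

**Strategic accuracy.** Define $h_k$ by $u_{h_k}(q)=\gamma-\theta_k^\top q$. For large $M$, it has $u_{h_k}\le0$ at four vertices and $u_{h_k}>s$ at two marked midpoints. These contribute 14 points to its score under any $s$-attack.

Moreover, $\sum_ku_{h_k}(q)=3\gamma>2s$ for all $q$. By (A2), no $s$-admissible family contains all three classifiers. One of them therefore also scores at least a third of the copies of the origin. By Theorem 1, $\mathrm{Worst}(Z')\ge(14+1/3)/22$. ∎

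## B Optimization

We prove Theorem 3. By rescaling, assume $d=1$. Take a 3-CNF formula with $k$ variables and $M$ clauses, each on three distinct variables. Set
$$\delta=\frac{\alpha^2(1-\alpha)2^{-k}}{32M},\qquad \omega=\frac{16\delta}{\alpha},\qquad \eta=\frac{2\delta}{1-\alpha}\le\min\Big\{\frac{\alpha}{16},\,2^{-k-1}\Big\}.$$

**Construction.** Create $L$ pairs of twins at $0$, one pair at $-1$, and the following users.

| User | Embedding | Inputs and their weights |
|---|---|---|
| $C_1$ | $0$ | none |
| $C_t$, $2\le t\le3k-2$ | $-\delta$ | $C_{t-1}$: $2\delta$ |
| $A_j$, $j\le k$ | $-\delta(1-2^{-j})$ | $\bar A_i$: $\delta2^{-i}$, for each $i<j$ |
| $B_j$ | $-\delta$ | $A_j$: $\alpha/2$; $C_{3j-2}$: $2\delta$ |
| $\bar A_j$ | $\delta-\omega$ | $B_j$: $\omega$ |
| one per clause | $-5\delta$ | $\bar A_j$ for each positive literal and $A_j$ for each negative literal: $2\delta$ |
| $2L$ targets | $-\delta$ | each clause user: $2\delta$ |

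In each row the weights sum to at most $\alpha$. Assign the remainder to a twin at $-1$. The features are then determined by a triangular rational system, and can be computed in polynomial time.

Label a user positive exactly when her embedding is nonnegative, so that $\mathrm{Acc}=1$. Call the targets and the twins at $0$ the *bulk*, and choose $L$ so that the bulk is at least a $(1-\varepsilon)$-fraction of the users.

If $\theta=-1$, accepting the twins at $0$ implies accepting the targets. For $\theta=1$, put $z=-u_h(0)$. If $z<0$, these twins are rejected. If $z\ge\delta$, the targets are accepted. In all these cases, bulk accuracy is at most 1/2.

Now let $\theta=1$ and $0\le z<\delta$, so that $\sigma_i=z+\phi_i+g_i$. The twins at $0$ are accepted, and those at $-1$ never move. Every user in the table other than the $B_j$ always has surplus at most $2\delta$. By Eq. (1), such a user moves at least $1-\eta$ once ready. In particular, $C_t$ moves exactly in round $t$.

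**Negation.** We claim that exactly one of two events occurs, and that the other user never moves: $A_j$ moves by round $3j-2$, or $\bar A_j$ moves in round $3j$. By induction on $j$, the inputs of $A_j$ are final at time $3j-3$. So $A_j$ moves by round $3j-2$ or never.

- If $A_j$ moves, then $B_j$ first becomes ready at that time, with surplus at least $\alpha(1-\eta)/2-\delta\ge\alpha/8$. Hence $m_{B_j}\le1-\alpha/8$. The surplus of $\bar A_j$ is then at most $z+\delta-\omega\alpha/8=z-\delta<0$.
- If $A_j$ never moves, then $B_j$ first becomes ready at time $3j-2$, with surplus at most $2\delta$, and moves at least $1-\eta$. The surplus of $\bar A_j$ turns from negative to at least $\delta-\omega\eta\ge0$, so she moves in round $3j$.

This proves the claim.

**Evaluation.** Each $z$ defines an assignment, in which variable $j$ is true if $A_j$ moves. A clause user has negative surplus if at most two of her inputs move. She has surplus at least $\delta-6\delta\eta>0$ if all three move. So she moves exactly when her clause is false.

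The targets are accepted exactly when some clause user moves. Bulk accuracy is therefore $1$ if the assignment satisfies the formula, and $1/2$ otherwise.

**Every assignment occurs.** Given $\beta\in\{0,1\}^k$, take $z=\delta\big(\sum_i\beta_i2^{-i}+2^{-k-1}\big)$. Suppose that the first $j-1$ variables agree with $\beta$. The final surplus of $A_j$ then lies in $[\sigma^*-\delta\eta,\sigma^*]$, where
$$\sigma^*=\delta\Big(\sum_{i\ge j}\beta_i2^{-i}+2^{-k-1}-2^{-j}\Big).$$
If $\beta_j=1$, then $\sigma^*\ge\delta2^{-k-1}\ge\delta\eta$. If $\beta_j=0$, then $\sigma^*<0$. So $A_j$ moves exactly when $\beta_j=1$.

A satisfiable formula thus gives $\mathrm{SAcc}\ge1-\varepsilon$, and an unsatisfiable one gives $\mathrm{SAcc}\le1/2+\varepsilon$. ∎
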